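\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\let\labelindent\relax
\usepackage[shortlabels]{enumitem}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\sfS}{\mathsf{S}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
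\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
Competitive Control for Disjunctions of Convex Tasks\\ Under an Arbitrarily Small Relative Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tasks that are built from concave predicates by conjunctions and disjunctions and are announced one at a time. Each task asks the state to visit a union of at most $N$ closed convex sets in $\bbR^n$. For every $\eps\in(0,1]$, we construct a deterministic controller that knows nothing about future tasks and meets each task after its convex sets have been enlarged by the fraction $\eps$ of their own width in every direction. Its path is at most $C(n,N,\eps)$ times as long as the shortest path that meets the original tasks with full foresight. The constant is very large, but it does not depend on the number of tasks or on the location, size and shape of the sets. Affine subspaces are not enlarged, so unions of arbitrarily oriented affine subspaces can be chased exactly. For general convex sets, no finite constant exists at $\eps=0$. The proof rests on a Helly-type theorem for short paths. The result applies to Signal Temporal Logic tasks with disjoint time windows on driftless, fully actuated systems without input bounds.
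\end{abstract}

\section{Introduction}

Specifications for robot teams often leave a choice. An operator may ask that \emph{Robot 1 inspects region $A$ or Robot 2 inspects region $B$, with the two in radio range at that moment}. Signal Temporal Logic (STL) \cite{Maler} expresses this by a disjunction. When such orders keep arriving, every choice determines where the team stands when the next one comes, and the option that is cheapest now may be expensive later. This raises the question of how much a controller must lose because it cannot predict.

Control barrier functions enforce STL tasks by feedback \cite{Lindemann}. Building on nonsmooth barrier functions \cite{Glotfelter}, Wiltz and Dimarogonas \cite{Wiltz} treat arbitrary conjunctions and disjunctions of concave predicates. Their controller minimizes the input at each instant, and their Assumption~2 sets aside the tasks that call for prediction. They do not compare the accumulated effort with that of a planner. We keep their class of Boolean formulas and make this comparison for tasks that are not known in advance.

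A controller whose cost is within a constant factor of the optimum in hindsight is called \emph{competitive}. Without disjunctions, the problem is convex body chasing. It was posed in \cite{Friedman}, solved for affine subspaces in \cite{Antoniadis} and in general in \cite{BLLS}, and a factor linear in $n$ was reached in \cite{AGGT,Sellke}. Disjunctions of finitely many points can be chased as well \cite{Fiat,Burley}. Tasks of the form ``Robot 1 visits point $a_1$, or \dots, or Robot $k$ visits point $a_k$'' make up the generalized $k$-server problem \cite{KT}. It was solved for $k=2$ in \cite{SS,Sitters}, and very recently for all $k$ and all metric spaces \cite{GenA,GenB}. In Euclidean space, these tasks are unions of affine subspaces with directions fixed in advance. For disjunctions of regions there is a negative result: two robots in the plane, one of which has to respond to each convex request, admit no competitive algorithm \cite{BRS}. The same work gives positive results for a restricted class of cost functions that includes those of $k$-median and $k$-means.

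In this paper, we show that the obstruction disappears under any positive relative margin. Let each convex set $\calK$ be replaced by the closure of $\calK+\eps(\calK-\calK)$ for the controller, but not for the planner. Then unions of $N$ arbitrary closed convex sets in $\bbR^n$ can be chased with a factor that depends only on $n$, $N$ and $\eps$ (Theorem~\ref{thm:main}). The margin vanishes in every direction in which $\calK$ has zero width. Hence, the result cannot be obtained by gridding the state space, and it is exact for unions of affine subspaces whose orientations change from task to task. To our knowledge, this special case is new even for two lines in the plane. The results of \cite{GenA,GenB} cover general metric spaces, which ours do not, but they concern neither rotating subspaces nor regions.

We use several known tools: the work function and a potential evaluated at more than one point \cite{Burley,SS,Sitters}, induction over hyperplanes \cite{Nested,BLLS}, and a rank bound for a triangular matrix in the spirit of \cite{BEKN}. The new ingredients are a Helly-type theorem for short paths and a zooming argument. The latter turns a failure of the controller into many short paths at nested scales, and these force the problem to be effectively lower-dimensional.

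Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:main} develops the Helly-type theorem, the controller and its guarantee. Section~\ref{sec:examples} gives applications, and Section~\ref{sec:conclusion} concludes. The proofs are collected in the appendix.

\paragraph*{Notation}
We write $\|\cdot\|$ for the maximum norm, $B(x,r)$ for its closed balls, and $\|\cdot\|_1$, $\|\cdot\|_2$ for the $1$-norm and the Euclidean norm. Sums and differences of sets are Minkowski sums and differences, and $\mathrm{cl}$ is the closure. A \emph{coordinate hyperplane} is a set on which one coordinate is constant. It is isometric to $\bbR^{n-1}$, and $\bbR^0$ is a point.

\section{Preliminaries}
\label{sec:prelim}

\subsection{System Dynamics}

Physical time is denoted by $\tau$. We consider
\begin{align}
\label{eq:system}
\dot x=g(x)u,\qquad x(0)=x_0\in\bbR^n,
\end{align}
with unconstrained input $u\in\bbR^m$ and \emph{effort} $E(u):=\int\|u(\tau)\|_2\,d\tau$.

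\begin{assumption}
\label{ass:system}
The map $g$ is locally Lipschitz, and there are $\sigma_1,\sigma_2>0$ with $\sigma_1^2I\preceq g(x)g(x)^T\preceq\sigma_2^2I$ for all $x$.
\end{assumption}

\subsection{Signal Temporal Logic Tasks}

A predicate holds at $x$ if $h(x)\ge0$, where $h:\bbR^n\to\bbR$ is concave. It therefore defines a closed convex set. As in \cite{Wiltz}, a formula $\psi$ combines predicates by $\wedge$ and $\vee$. A trajectory satisfies $\calF_{\calI}\psi$ if $\psi$ holds at some time in the interval $\calI$, and $\calG_{\calI}\psi$ if $\psi$ holds at all times in $\calI$.

\begin{assumption}
\label{ass:tasks}
Let $0=\tau_0<\tau_1<\dots<\tau_T$. Task $\phi_t$ is announced at time $\tau_{t-1}$. It equals $\calF_{\calI_t}\psi_t$ or $\calG_{\calI_t}\psi_t$, where $\calI_t\subset(\tau_{t-1},\tau_t]$ is a nonempty compact interval and $\psi_t$ is a satisfiable formula with at most $P$ predicates.
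\end{assumption}

Both the predicates and the Boolean structure may change with $t$. The controller knows $P$, but not $T$.

\begin{definition}[Relative Margin]
For a closed convex set $\calK$ and $\eps\ge0$, let
\begin{align*}
\calK^\eps:=\mathrm{cl}\big(\calK+\eps(\calK-\calK)\big).
\end{align*}
The formulas $\psi^\eps$ and $\phi^\eps$ arise by enlarging the set of each predicate in this way.
\end{definition}

Enlargement preserves inclusions, and $\calK^\eps=\calK$ if $\calK$ is an affine subspace. For any matrix $A$, vector $d$ and $\rho\ge0$,
\begin{align}
\label{eq:normpred}
\{x:\|Ax-d\|_2\le\rho\}^\eps\subseteq\{x:\|Ax-d\|_2\le(1+2\eps)\rho\}.
\end{align}
A half-space has infinite width and is enlarged to $\bbR^n$. The margin is thus informative only in directions of finite width.

\begin{lemma}
\label{lem:cells}
Let $\calK\subseteq\bbR^n$ be closed and convex.
\begin{enumerate}[(i)]
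\item For $0<\delta\le1$, we have $(\calK^\delta)^\delta\subseteq\calK^{4\delta}$.
\item For $\delta,\Lambda>0$, the set $\calK$ is a union of at most $(1+6\Lambda/\delta)^n$ subsets, called \emph{cells}, with the following property. If points $y_j$ lie in one cell, $\sum_j\alpha_j=1$ and $\|\alpha\|_1\le\Lambda$, then $\sum_j\alpha_jy_j\in\calK^\delta$.
\end{enumerate}
\end{lemma}

\subsection{Requests and Paths}

An \emph{$N$-request} $\calR$ is a list of $N$ closed convex sets, possibly empty, which we identify with their union. The request $\calR^\eps$ is obtained by enlarging each set in the list. In disjunctive normal form, $\psi_t$ is a $2^P$-request.

Fix requests $\calR_1,\calR_2,\dots$. A \emph{window} is a set of integers $J=(a,b]=\{a+1,\dots,b\}$ with $a<b$. A \emph{path} on $J$ is a sequence of points $z(a),\dots,z(b)$. It \emph{starts} at $z(a)$, has length
\begin{align*}
\ell_J(z):=\textstyle\sum_{t\in J}\|z(t)-z(t-1)\|,
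\end{align*}
and \emph{serves} $\Theta\subseteq J$ if $z(t)\in\calR_t$ for all $t\in\Theta$. Let $c_J(x)$ be the least length of a path that starts at $x$ and serves $J$, and let $c^\eps_J(x)$ be the same quantity for the requests $\calR_t^\eps$. These minima are attained unless a request is empty, in which case they are $\infty$.

\section{Main Results}
\label{sec:main}

We first study short paths with full knowledge of the requests, and then turn to the controller. In dimension $n\ge1$, we use the integers
\begin{align*}
\gamma:=21(n+2),\qquad M:=9\gamma,\qquad L:=2M+22.
\end{align*}

\subsection{Construction of Short Paths}

For a finite indexed family $\Xi$ of paths on $J$, let $\ell_J(\Xi)$ be the sum of their lengths. Let $\kappa_J(\Xi)$ be the least size of a set $\Theta\subseteq J$ that no member of $\Xi$ serves, and $\infty$ if there is no such set. Thus $\kappa_J(\Xi)>k$ means that any $k$ or fewer requests are served by a common member. The number $\kappa_J(\Xi)$ does not decrease when $\Xi$ grows or $J$ shrinks. Taking the union of two unserved sets shows that
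\begin{align}
\label{eq:subadd}
\kappa_J(\Xi\cup\Xi')\le\kappa_J(\Xi)+\kappa_J(\Xi').
\end{align}

\begin{definition}[Helly Property]
\label{def:helly}
Dimension $n$ has the \emph{Helly property} if for all $N$ and $\eps\in(0,1]$ there is an integer $k=k(n,N,\eps)\ge1$, and for every $q$ a constant $H=H(n,N,\eps,q)\ge1$, such that the following holds for all sequences of $N$-requests in $\bbR^n$ and all $J$, $x$ and $r>0$. If $\Xi$ consists of at most $q$ paths on $J$ that start in $B(x,r)$, with $\ell_J(\Xi)\le r$ and $\kappa_J(\Xi)>k$, then $c_J^\eps(x)\le Hr$.
\end{definition}

It is essential that $k$ does not depend on $q$. We will show that a violation of this property, and likewise a failure of the controller, produces the following structure.

\begin{definition}[Cascade]
A \emph{$(p,\nu,q)$-cascade} consists of windows $J_1\supseteq\dots\supseteq J_p$, balls $\calB_l=B(x_l,10r_l)$ with $r_l>0$ for $1\le l\le p$, and families $\Xi_i$ of at most $q$ paths on $J_{i+1}$ for $1\le i<p$, such that for all $i<p$:
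\begin{enumerate}[label=C\arabic*:]
\item $\calB_{i+1}\subseteq\calB_i$, and the paths of $\Xi_i$ stay in $\calB_i$ at distance at least $Mr_{i+1}$ from $\calB_{i+1}$;
\item $\ell_{J_l}(\Xi_i)\le r_l$ for $i<l\le p$;
\item $\kappa_{J_{i+1}}(\Xi_i)>\nu$.
\end{enumerate}
\end{definition}

Seen from level $l$, the paths of all earlier levels are short and far away. Two paths that visit the same convex set certify that it contains the segment between them. In a deep cascade there are enough such certificates to remove one dimension.

\begin{lemma}
\label{lem:cascade}
Let $n\ge1$, and let dimension $n-1$ have the Helly property. For all $N$ and $\eps\in(0,1]$ there are integers $p,\nu\ge1$, and for every $q$ a constant $D\ge1$, with the following property. In every $(p,\nu,q)$-cascade for $N$-requests in $\bbR^n$, there are a level $l$ and a path on $J_l$ of length at most $Dr_l$ that starts at $x_l$, stays in a coordinate hyperplane, and lies in $\calR_t^\eps$ at each $t\in J_l$.
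\end{lemma}

This lemma drives an induction on the dimension.

\begin{theorem}
\label{thm:helly}
Every dimension $n\ge0$ has the Helly property.
\end{theorem}

\subsection{Controller Design}

Fix $n$, $N$ and $\eps\in(0,1]$. A \emph{procedure} is a deterministic causal rule with a starting point and a \emph{budget}. Given an $N$-request $\calR_t$, it either moves to a point of $\calR_t^\eps$ or gives up for good. Its total movement never exceeds the budget. It \emph{fails on $J$} if it gives up when it is fed the requests of $J$.

A \emph{strategy} $\sfS$ with constant $C$ provides, for all $x$ and $r>0$, a procedure $\sfS(x,r)$ that starts at $x$ and has budget $Cr$. It is \emph{complete} if $\sfS(x,r)$ never fails on a window $J$ with $c_J(x)\le r$. We build a complete strategy from two operations.

\paragraph*{Combination}
Take $j$ procedures with budgets at most $\beta$ that start in $B(x,\rho)$. Simulate all of them and, starting from $x$, follow the first one in the list that has not given up. This fails only if all $j$ procedures fail. Each is followed during one stretch of time. By the triangle inequality, the movement is at most
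\begin{align}
\label{eq:comb}
2j(\beta+\rho),
\end{align}
even if a final return to $x$ is included.

\paragraph*{Refinement}
Suppose that we start at $x$ at index $a$. As long as the requests are nonempty, define the \emph{work function} by
\begin{align*}
w_a(y):=\|y-x\|,\quad w_t(y):=\min_{z\in\calR_t}\big(w_{t-1}(z)+\|z-y\|\big).
\end{align*}
It is $1$-Lipschitz in $y$ and nondecreasing in $t$. Let $\mu_t$ be its minimum and $o_t$ a minimizer, chosen by a fixed rule. Then $o_a=x$, and for $t>a$ we have $o_t\in\calR_t$ and $\mu_t=c_{(a,t]}(x)$. Put
\begin{align}
\label{eq:potential}
\Phi_t&:=\min_{y,z}\big(2w_t(y)+w_t(z)-\tfrac12\|y-z\|\big),\\
\Gamma_t&:=3\mu_t-\Phi_t.\nonumber
\end{align}
The gap $\Gamma_t$ is the scale at which the best path has a serious competitor. If $\Phi$ grows much less than this scale, then there are two short paths far from each other.

\begin{lemma}
\label{lem:potential}
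The potential $\Phi_t$ is nondecreasing, and $0\le\Phi_t\le3\mu_t$. Let $a\le s<t$ and $\Delta:=\Phi_t-\Phi_s$. Then $\|o_t-o_s\|\le4\Gamma_s+2\Delta$, and there are paths $y,z$ on $(s,t]$ that serve $(s,t]$ and satisfy:
\begin{enumerate}[(i)]
\item $\ell_{(s,t]}(y)+\ell_{(s,t]}(z)\le2\Delta$;
\item $\|y(s)-o_s\|\le4\Gamma_s+4\Delta$;
\item $z$ stays at distance at least $2\Gamma_s-4\Delta$ from $y(s)$;
\item $y$ stays in $B(x,2\mu_t)$ and $z$ stays in $B(x,6\mu_t)$.
\end{enumerate}
\end{lemma}

Given a strategy $\sfS$ with constant $C$ and an integer $p$, the procedure $\widehat\sfS(x,r)$ works in phases. A phase begins at an index $s$ in the point $o_s$.
\begin{enumerate}[label=S\arabic*:]
\item If $\Gamma_s>0$, let $r':=\Gamma_s/L$ and divide $B(o_s,5\Gamma_s)$ into $(10L)^n$ cubes of side $r'$. Run the combination of the procedures $\sfS(x',r')$, where $x'$ ranges over the centers of these cubes, until it gives up at some index $t$. If $\Gamma_s=0$, let $t:=s+1$.
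\item Answer $\calR_t$ by moving to $o_t$. This completes the phase $(s,t]$, and the next phase begins at $t$.
\end{enumerate}
The procedure gives up if a request is empty or if its next move would exceed the budget $\widehat Cr$, where
\begin{align*}
C_1&:=2(10L)^n(C+5),\\
\widehat C&:=(C_1+4)\big(L(12+p)+3\big)+6.
\end{align*}
An unjustified failure of $\widehat\sfS$ yields one more level of a cascade.

\begin{lemma}
\label{lem:zoom}
Suppose that $\widehat\sfS(x,r)$ fails on $J$ although $c_J(x)\le r$. Let $\Pi$ be any family of paths on $J$ with $\ell_J(\Pi)\le pr$. Then there are a window $J'\subseteq J$, a ball $B(x',10r')\subseteq B(x,10r)$ with $r'>0$, and a path $z$ that serves $J'$ such that:
\begin{enumerate}[(i)]
\item $\sfS(x',r')$ fails on $J'$ although $c_{J'}(x')\le r'$;
\item $\ell_{J'}(z)\le r'$ and $\ell_{J'}(\Pi)\le r'$;
\item $z$ stays in $B(x,10r)$ at distance at least $Mr'$ from $B(x',10r')$.
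\end{enumerate}
\end{lemma}

The family $\Pi$ appears only in the analysis. The controller does not need to know it.

We can now define the strategy by recursion on $n$. In $\bbR^0$, it stays put and gives up only at an empty request. For $n\ge1$, let $\delta:=\eps/4$. Take $p,\nu,D$ from Lemma~\ref{lem:cascade} for $N$, margin $\delta$ and $q=1$, which Theorem~\ref{thm:helly} permits. In each of the $n$ coordinate hyperplanes $\calH$ through $x$, run the strategy for the parameters $(n-1,N,\delta)$, with arguments $(x,Dr)$, on the requests $\calR_t^\delta\cap\calH$. By Lemma~\ref{lem:cells}(i), its answers lie in $\calR_t^\eps$. Let $\sfS_p(x,r)$ be the combination of these $n$ procedures. For $j=p-1,\dots,1$, let
\begin{align}
\label{eq:recursion}
\sfS_j(x,r):=\text{combination of }\sfS_p(x,r),\ \widehat{\sfS}_{j+1}(x,r).
\end{align}
By \eqref{eq:comb}, these are strategies whose constants depend only on $n$, $N$ and $\eps$.

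\begin{proposition}
\label{prop:complete}
The strategy $\sfS_1$ is complete.
\end{proposition}

Doubling the guess $r$ gives the main result.

\begin{theorem}
\label{thm:main}
For all $n,N\ge1$ and $\eps\in(0,1]$, there are a constant $C(n,N,\eps)$ and a deterministic causal rule with the following property. For every $x_0\in\bbR^n$ and all nonempty $N$-requests $\calR_1,\dots,\calR_T$, the rule selects $x_t\in\calR_t^\eps$ such that
\begin{align}
\label{eq:main}
\sum_{t=1}^T\|x_t-x_{t-1}\|\le C(n,N,\eps)\;c_{(0,T]}(x_0).
\end{align}
In particular, if the requests are unions of at most $N$ affine subspaces, then $x_t\in\calR_t$, and the factor $C(n,N,1)$ depends only on $n$ and $N$.
\end{theorem}

\begin{corollary}
\label{cor:stl}
Let Assumptions~\ref{ass:system} and~\ref{ass:tasks} hold, and let $\eps\in(0,1]$. There is a causal controller for \eqref{eq:system} whose trajectory satisfies $\phi_1^\eps\wedge\dots\wedge\phi_T^\eps$ and whose input $u$ obeys
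\begin{align*}
E(u)\le\sqrt n\,\frac{\sigma_2}{\sigma_1}\,C(n,2^P,\eps)\,E(u^\ast)
\end{align*}
for every input $u^\ast$ whose trajectory satisfies $\phi_1\wedge\dots\wedge\phi_T$.
\end{corollary}

The margin cannot be dropped. The next statement adapts the averaging argument of \cite{MMS}; see \cite{BRS} for the related multi-robot obstruction.

\begin{proposition}
\label{prop:lower}
Let $n=1$, $N=2$, and $0\le\eps\le1/(4j)$ for an integer $j\ge1$. No deterministic causal rule with $x_t\in\calR_t^\eps$ satisfies \eqref{eq:main} with a factor below $j/5$. For $\eps=0$, no finite factor is possible.
\end{proposition}

\begin{remark}
Theorem~\ref{thm:main} establishes that a finite factor exists. It does not provide a practical design: our constants contain iterated exponentials, and we make no claim about computation time. For $N=n$, the factor must grow at least doubly exponentially in $n$, since weighted $n$-server on the line is a special case after rescaling the coordinates \cite{BEK}. Memory is indispensable already for two axis-parallel lines in the plane \cite{KT,CS}. Also, Corollary~\ref{cor:stl} imposes no state constraints between the intervals $\calI_t$, so it does not address the forward invariance problem of \cite{Wiltz}.
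\end{remark}

\section{Applications}
\label{sec:examples}

\begin{example}
Consider three planar robots with positions $x^1,x^2,x^3$ and dynamics as in Assumption~\ref{ass:system}. Let the tasks satisfy Assumption~\ref{ass:tasks} with
\begin{align*}
\psi_t={}&\big(\|A_t(x^1-d_t)\|_2\le1\,\vee\,\|A_t'(x^2-d_t')\|_2\le1\big)\\
&\wedge\,\|x^2-x^3\|_2\le\rho_t.
\end{align*}
These resemble the formulas simulated in \cite{Wiltz}, but all data now change unpredictably. By \eqref{eq:normpred} and Corollary~\ref{cor:stl} with $\eps=0.005$, every task can be met with its thresholds increased by one percent. The effort stays within a fixed factor of the optimum, however thin the ellipses and however different their sizes are.
\end{example}

\begin{example}
Suppose that one of $k$ robots in $\bbR^n$ must visit each announced closed convex set, as in \cite{BRS}. This is a $k$-request in $\bbR^{kn}$. Theorem~\ref{thm:main} gives a competitive rule for every positive relative margin. If the announced sets are lines or other affine subspaces, they are visited exactly.
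\end{example}

No margin is needed if violations are penalized instead of forbidden and the penalties have the following form. For $\beta=2$, it covers all minima of $N$ nonnegative convex quadratics, with no bound on their condition numbers.

\begin{corollary}
\label{cor:penalty}
Fix $n$, $N$ and $\beta>0$. Suppose that a function $f_t(x)=\min_{j\le N}\|A_{t,j}x-d_{t,j}\|_2^\beta$ is announced before $x_t\in\bbR^n$ is chosen. There is a deterministic causal rule for which $\sum_t\big(\|x_t-x_{t-1}\|+f_t(x_t)\big)$ is within a factor of its minimum over all sequences that start at $x_0$. The factor depends only on $n$, $N$ and $\beta$.
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

For successive tasks of bounded size with concave predicates, foresight saves at most a constant factor in effort on a driftless, fully actuated system, provided that the causal controller is granted a positive relative margin. Affine equality predicates need no margin, while general convex regions do. The best dependence of the factor on $n$, $N$ and $\eps$ remains open, as do the cases of drift, input bounds and overlapping time windows.

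\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
We may assume that $\calK\ne\emptyset$. The set $\calD:=\calK-\calK$ is convex and symmetric.

(i) Since $\calK^\delta-\calK^\delta\subseteq\mathrm{cl}((1+2\delta)\calD)$, we have $(\calK^\delta)^\delta\subseteq\calK^{2\delta+2\delta^2}\subseteq\calK^{4\delta}$.

(ii) Let $\theta:=\delta/\Lambda$. The gauge of $\calD$ is a seminorm on the span of $\calD$, and $\calK$ has diameter at most $1$ in it. Compare volumes in the quotient by the kernel of this seminorm. A maximal subset of $\calK$ with mutual distances above $\theta/3$ then has at most $(1+6/\theta)^n$ points. Intersecting $\calK$ with the balls of radius $\theta/3$ around them gives cells of diameter less than $\theta$. Differences of points in one cell thus lie in $\theta\calD$, and
\begin{align*}
\textstyle\sum_j\alpha_jy_j=y_1+\sum_j\alpha_j(y_j-y_1)\in\calK+\Lambda\theta\calD\subseteq\calK^\delta.
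\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cascade}]
Let $\delta:=\eps/4$. By Lemma~\ref{lem:cells}(ii) with $\Lambda=2\gamma$, we can fix a cover of each request by at most $N':=N\lceil1+12\gamma/\delta\rceil^n$ cells. Define
\begin{align*}
k'&:=n\,k(n-1,N,\delta), & \chi&:=(N')^{k'},\\
p&:=(\chi+1)^{n+2}+1, & \nu&:=pk'.
\end{align*}
These numbers do not depend on $q$.

Take a $(p,\nu,q)$-cascade and write $J_l=(a_l,b_l]$. Let $Z$ be a subfamily of $\Xi_1\cup\dots\cup\Xi_{l-1}$. We say that $Z$ \emph{spans at level $l$} if there are coefficients $(\alpha_z)_{z\in Z}$ with
\begin{align}
\label{eq:span}
\sum_z\alpha_z=1,\quad\|\alpha\|_1\le\gamma,\quad\Big\|\sum_z\alpha_zz(a_l)-x_l\Big\|\le\gamma r_l.
\end{align}
We call $Z$ \emph{coherent on} $\Theta\subseteq J_l$ if, for each $t\in\Theta$, the points $z(t)$, $z\in Z$, lie in one cell of $\calR_t$.

\emph{Step 1: There is a level $l$ such that, for every $\Theta\subseteq J_l$ with $|\Theta|\le k'$, some family spans at level $l$ and is coherent on $\Theta$.}

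Suppose not, and choose a violating set $\Theta_l$ for each $l$. By C3, for each $i<p$ some $y^i\in\Xi_i$ serves $\bigcup_{l>i}\Theta_l$. For each $l$, color the indices $i<l$ by recording a cell that contains $y^i(t)$ for every $t\in\Theta_l$. This uses at most $\chi$ colors. Paths of one color are coherent on $\Theta_l$, so they do not span at level $l$.

Start with the set $\{1,\dots,p-1\}$. Select and remove its largest element $l$, keep only a largest class of the remaining elements under the coloring of level $l$, and repeat. A set of size at least $(\chi+1)^j$, $j\ge1$, leaves one of size at least $(\chi+1)^{j-1}$. We can therefore select indices $l_1<\dots<l_{n+2}<p$ such that, for each $j$, the family $Z_j:=\{y^{l_i}:i<j\}$ does not span at level $l_j$.

Fix $j\ge2$ and put $l:=l_j$. The failure of \eqref{eq:span} means that $(0,1)\in\bbR^n\times\bbR$ lies outside the compact, convex, symmetric set of all vectors
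\begin{align*}
\Big(e+\sum_{z\in Z_j}\alpha_z\big(z(a_l)-x_l\big),\ \sum_{z\in Z_j}\alpha_z\Big)
\end{align*}
with $\|\alpha\|_1\le\gamma$ and $\|e\|\le\gamma r_l$. A strictly separating linear functional is positive at $(0,1)$, so we can normalize it to $(\omega,1)$. The affine function $f_j(x):=1+\omega^T(x-x_l)$ then satisfies
\begin{align}
\label{eq:sep}
\max_{z\in Z_j}|f_j(z(a_l))|+r_l\|\omega\|_1<1/\gamma.
\end{align}
For $j=1$, let $f_1\equiv1$.

Consider the points $\pi_i:=y^{l_i}(a_p)$. If $i<j$, then C2 gives $\|\pi_i-y^{l_i}(a_{l_j})\|\le r_{l_j}$, and \eqref{eq:sep} gives $|f_j(\pi_i)|<1/\gamma$. If $i\ge j$, then $\pi_i\in\calB_{l_i}\subseteq\calB_{l_j}$ by C1, and so $|f_j(\pi_i)-1|\le10/\gamma$.

Let $U$ be the upper triangular matrix of ones of order $n+2$. In the maximum row sum norm, $U^{-1}$ has norm $2$, and the matrix $(f_j(\pi_i))_{j,i}$ differs from $U$ by at most $10(n+2)/\gamma<1/2$. That matrix is therefore invertible. This is impossible, because the affine functions on $\bbR^n$ form a space of dimension $n+1$.

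\emph{Step 2: Each spanning family gives a short path in a coordinate hyperplane.}

Fix the level $l$ from Step~1. Translate so that $x_l=0$, and write $r=r_l$, $a=a_l$ and $\ell=\ell_{J_l}$. For each spanning family $Z$, fix coefficients as in \eqref{eq:span} and let $v(t):=\sum_z\alpha_zz(t)$. By C2,
\begin{align*}
\|v(a)\|\le\gamma r,\qquad\ell(v)\le\gamma r,\qquad\|v(t)\|\le2\gamma r.
\end{align*}
Pick $y\in Z$. The radii of nested balls do not increase, so C1 gives $R:=\|y(a)\|\ge Mr=9\gamma r$. Choose a coordinate $i$ with $|y_i(a)|=R$, and let $e:=y-v$. Then $\ell(e)\le2\gamma r$ and $\|e(t)-y(a)\|\le3\gamma r\le R/3$. Hence
\begin{align*}
|e_i(t)|\ge2R/3\ge6\gamma r,\qquad\|e(t)\|\le4R/3.
\end{align*}
The direction $\bar e(t):=e(t)/e_i(t)$ thus has norm at most $2$. With $e':=e(t)-e(t-1)$, we have
\begin{align*}
\bar e(t)-\bar e(t-1)=\big(e'-e_i'\,\bar e(t-1)\big)/e_i(t),
\end{align*}
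so $\ell(\bar e)\le3\ell(e)/(6\gamma r)\le1$. Define
\begin{align*}
\xi^Z(t):=v(t)-v_i(t)\,\bar e(t).
\end{align*}
This path stays in the $i$-th coordinate hyperplane through $0$. Moreover, $\|\xi^Z(a)\|\le3\gamma r$ and
\begin{align*}
\ell(\xi^Z)\le3\ell(v)+2\gamma r\,\ell(\bar e)\le5\gamma r.
\end{align*}
We can also write $\xi^Z(t)=(1+\lambda)v(t)-\lambda y(t)$, where $\lambda=v_i(t)/e_i(t)$ and $|\lambda|\le1/3$. This is an affine combination of the points $z(t)$, $z\in Z$, whose coefficients have $1$-norm at most $2\gamma$. If $Z$ is coherent on $\Theta$, it follows that $\xi^Z(t)\in\calR_t^\delta$ for all $t\in\Theta$.

\emph{Step 3: Conclusion.}

There are at most $q':=2^{pq}$ paths $\xi^Z$. By Steps~1 and~2, their family has $\kappa_{J_l}>k'$ with respect to the requests $\calR_t^\delta$. By \eqref{eq:subadd}, those assigned to one of the $n$ hyperplanes, say $\calH$, have $\kappa_{J_l}>k(n-1,N,\delta)$. Apply the Helly property in $\calH$ to the $N$-requests $\calR_t^\delta\cap\calH$, with center $x_l$ and radius $5\gamma q'r$. By Lemma~\ref{lem:cells}(i), $(\calR_t^\delta\cap\calH)^\delta\subseteq\calR_t^\eps$. The claim follows with $D:=5\gamma q'H(n-1,N,\delta,q')$.
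\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:helly}]
For $n=0$, take $k=H=1$: if $\kappa_J(\Xi)>1$, all requests in $J$ are nonempty. Let $n\ge1$, and assume the property in dimension $n-1$. Take $p,\nu,D$ from Lemma~\ref{lem:cascade}. Set $k_p:=1$, $H_p:=D$, and for $j<p$
\begin{align*}
k_j&:=L^nk_{j+1}+2n\nu,\\
H_j&:=1+(p+2)(4L+2H_{j+1}+5).
\end{align*}
The $k_j$ do not depend on $q$. Call $(J,x,r,\Xi)$ \emph{$j$-bad} if it satisfies the hypotheses of Definition~\ref{def:helly} with $k=k_j$, but $c_J^\eps(x)>H_jr$. It suffices to show that nothing is $1$-bad.

Suppose otherwise. We build a $(p,\nu,q)$-cascade whose level $j$ comes from a $j$-bad tuple. Since $H_j\ge D$ for all $j$, this contradicts Lemma~\ref{lem:cascade}. Assume that the levels up to $j<p$ have been built, and let $(J,x,r,\Xi)$, with $J=(a,b]$, be the tuple of level $j$. The family $\Pi:=\Xi_1\cup\dots\cup\Xi_{j-1}$ has $\ell_J(\Pi)\le pr$ by C2.

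\emph{A moving box.}
Call $Z\subseteq\Xi$ \emph{large} if $\kappa_J(Z)>\nu$. The family $\Xi$ itself is large. For each coordinate $i$ and $a\le t\le b$, let
\begin{align*}
v_i^-(t):=\min_{Z\text{ large}}\max_{z\in Z}z_i(t),\quad v_i^+(t):=\max_{Z\text{ large}}\min_{z\in Z}z_i(t).
\end{align*}
The paths with $z_i(t)\le v_i^-(t)$ form a large family, and those with $z_i(t)<v_i^-(t)$ do not. The symmetric statements hold for $v_i^+(t)$. Let $\calQ(t):=\prod_i[v_i^-(t),v_i^+(t)]$. By \eqref{eq:subadd},
\begin{align}
\label{eq:box}
\kappa_J\big(\{z\in\Xi:z(t)\in\calQ(t)\}\big)>L^nk_{j+1}\ge1.
\end{align}
In particular, $\calQ(t)$ is nonempty, and it meets $\calR_t$ if $t\in J$.

Let $\eta(t)$ be the longest side of $\calQ(t)$. All paths of $\Xi$ stay in $B(x,2r)$, so $\eta(t)\le4r$. Also $v^-(a)\in B(x,r)$. Put $m(s,t):=\ell_{(s,t]}(\Xi)+\ell_{(s,t]}(\Pi)$. The min--max formulas give
\begin{align*}
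\|v^\pm(t)-v^\pm(s)\|\le m(s,t),\quad\eta(t)\le\eta(s)+2m(s,t).
\end{align*}

\emph{Phases.}
Divide $J$ into consecutive phases. A phase that begins at $s$ has radius $r':=\eta(s)/L\le r/2$. It ends at the first $t>s$ with $m(s,t)\ge r'$, or at $t=b$ if there is none.

If $t>s+1$, let $J':=(s,t-1]$. Then $m(s,t-1)<r'$, and so $r'>0$. Cover $\calQ(s)$ by $L^n$ cubes of side $r'$. By \eqref{eq:subadd} and \eqref{eq:box}, some family $\Xi'\subseteq\Xi$ with $\kappa_J(\Xi')>k_{j+1}$ lies at time $s$ in $\calQ(s)$ and in one cube. Let $x'$ be the position of one of its members at time $s$.

We claim that $c_{J'}^\eps(x')>H_{j+1}r'$ for some phase with $t>s+1$. If not, handle each phase as follows, starting from $v^-(s)$. If $t>s+1$, go to $x'$, serve the enlarged requests of $J'$, and return via $x'$ to $v^-(s)$. Then go to $v^-(t)$, visit a point of $\calR_t\cap\calQ(t)$, and return to $v^-(t)$. This costs at most
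\begin{align*}
&2\eta(s)+2H_{j+1}r'+m(s,t)+2\eta(t)\\
&\qquad\le(4L+2H_{j+1})r'+5m(s,t).
\end{align*}
The values $m(s,t)$ sum to at most $(p+1)r$. We have $r'\le m(s,t)$ in all phases except possibly the last, so the radii sum to at most $(p+2)r$. Adding the initial move from $x$ to $v^-(a)$ gives $c_J^\eps(x)\le H_jr$, a contradiction.

\emph{The next level.}
For the phase just found, $(J',x',r',\Xi')$ is $(j+1)$-bad, and we take it as level $j+1$. Choose $i$ with $v_i^+(s)-v_i^-(s)=Lr'$. One of $v_i^\pm(s)$ differs from $x_i'$ by at least $Lr'/2=(M+11)r'$. Let $\Xi_j$ consist of the paths of $\Xi$ that lie on or beyond that face of the box at time $s$, restricted to $J'$.

This family is large, which gives C3. The bound $m(s,t-1)<r'$ gives C2 at level $j+1$ for $\Xi_1,\dots,\Xi_j$. The paths of $\Xi_j$ stay in $B(x,2r)$ and at distance at least $(M+10)r'$ from $x'$. Finally, $x'\in B(x,2r)$ and $r'\le r/2$, so $B(x',10r')\subseteq B(x,10r)$. This gives C1.
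\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Since $w_t\ge\|\cdot-x\|$, we have $\|y-z\|\le w_t(y)+w_t(z)$, and therefore
\begin{align}
\label{eq:coercive}
2w_t(y)+w_t(z)-\tfrac12\|y-z\|\ge\tfrac32w_t(y)+\tfrac12w_t(z).
\end{align}
So the minimum in \eqref{eq:potential} is attained and nonnegative. It is nondecreasing because $w_t$ is, and $y=z=o_t$ shows that $\Phi_t\le3\mu_t$. Taking $y=o_s$ in the definition of $\Phi_s$ gives, for all $z$,
\begin{align}
\label{eq:cone}
w_t(z)\ge w_s(z)\ge\mu_s-\Gamma_s+\tfrac12\|z-o_s\|.
\end{align}

Let $(\bar y,\bar z)$ attain $\Phi_t$, and let $W:=w_t(\bar y)-\mu_s$. By \eqref{eq:cone}, $\|\bar y-o_s\|\le2(W+\Gamma_s)$. The same bound holds for $\|o_t-o_s\|$, since $w_t(o_t)\le w_t(\bar y)$. Applying \eqref{eq:cone} to $\bar z$ gives
\begin{align*}
w_t(\bar z)-\tfrac12\|\bar y-\bar z\|&\ge\mu_s-\Gamma_s-\tfrac12\|\bar y-o_s\|\\
&\ge\mu_s-2\Gamma_s-W.
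\end{align*}
Hence $\Phi_t\ge3\mu_s+W-2\Gamma_s=\Phi_s+W-\Gamma_s$, that is, $W\le\Gamma_s+\Delta$. We conclude that
\begin{align}
\label{eq:near}
\max\{\|\bar y-o_s\|,\|o_t-o_s\|\}\le4\Gamma_s+2\Delta.
\end{align}
Since $w_t\ge\mu_s$, we also have
\begin{align}
\label{eq:far}
\tfrac12\|\bar y-\bar z\|\ge3\mu_s-\Phi_t=\Gamma_s-\Delta.
\end{align}

Unrolling the recursion for $w_t$ gives a path $y$ that serves $(s,t]$ with
\begin{align*}
w_t(\bar y)=w_s(y(s))+\lambda_y,\quad\lambda_y:=\ell_{(s,t]}(y)+\|y(t)-\bar y\|.
\end{align*}
All its points are within $\lambda_y$ of $\bar y$ and within $w_t(\bar y)$ of $x$. Define $z$ and $\lambda_z$ from $\bar z$ in the same way. Testing $\Phi_s$ with $(y(s),z(s))$ yields
\begin{align*}
\Phi_t\ge\Phi_s+2\lambda_y+\lambda_z-\tfrac12(\lambda_y+\lambda_z),
\end{align*}
so $\lambda_y+\lambda_z\le2\Delta$. This proves (i). Together with \eqref{eq:near} and \eqref{eq:far}, it proves (ii) and (iii). Finally, \eqref{eq:coercive} and $\Phi_t\le3\mu_t$ give $w_t(\bar y)\le2\mu_t$ and $w_t(\bar z)\le6\mu_t$, which proves (iv).
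\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:zoom}]
All requests in $J$ are nonempty, and $\mu_t\le r$ throughout. Thus $\Phi_t,\Gamma_t\in[0,3r]$. Run S1 and S2 on $J$ without the budget. As $\widehat\sfS(x,r)$ fails, this run moves more than $\widehat Cr$.

By \eqref{eq:comb} and Lemma~\ref{lem:potential}, a completed phase $(s,t]$ costs at most $(C_1+4)\Gamma_s+2\Delta$, where $\Delta=\Phi_t-\Phi_s$. An unfinished last phase costs at most $C_1\Gamma_s\le3C_1r$. The increments $\Delta$ sum to at most $3r$. If every completed phase satisfied
\begin{align}
\label{eq:paid}
\Gamma_s\le L\big(4\Delta+\ell_{(s,t]}(\Pi)\big),
\end{align}
the total cost would be at most $\widehat Cr$. So some completed phase $J'=(s,t]$ violates \eqref{eq:paid}. Its radius $r'=\Gamma_s/L$ satisfies
\begin{align*}
0<r'\le3r/L,\qquad\Delta<r'/4,\qquad\ell_{J'}(\Pi)<r'.
\end{align*}

Take $y,z$ from Lemma~\ref{lem:potential}. Both have length at most $r'/2$, which completes (ii). Since $y(s)\in B(o_s,5\Gamma_s)$, one of the centers $x'$ in S1 is within $r'/2$ of $y(s)$. Then $c_{J'}(x')\le r'$. The phase was completed, so $\sfS(x',r')$ failed on $J'$. This proves (i).

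The path $z$ stays in $B(x,6r)$, and its distance from $x'$ is at least $2Lr'-r'-r'/2\ge(M+10)r'$. This proves (iii). Lastly, $\|x'-x\|\le2r+r'/2$ and $r'\le3r/L$, so $B(x',10r')\subseteq B(x,10r)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:complete}]
We use induction on $n$. The strategy in $\bbR^0$ is complete. For $n\ge1$, suppose that $\sfS_1(x_1,r_1)$ fails on $J_1$ although $c_{J_1}(x_1)\le r_1$.

Assume that levels $1,\dots,j$ of a cascade have been built, with $j<p$, and that $\sfS_j(x_j,r_j)$ fails on $J_j$ although $c_{J_j}(x_j)\le r_j$. By \eqref{eq:recursion}, $\widehat\sfS_{j+1}(x_j,r_j)$ fails on $J_j$. Apply Lemma~\ref{lem:zoom} with $\Pi=\Xi_1\cup\dots\cup\Xi_{j-1}$, which has length at most $pr_j$ on $J_j$ by C2. Take $(J',x',r')$ as level $j+1$, and let $\Xi_j:=\{z\}$. The lemma gives C1, C2 and the failure hypothesis for level $j+1$. Condition C3 holds because $\kappa_{J'}(\{z\})=\infty$.

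We obtain a $(p,\nu,1)$-cascade in which $\sfS_l(x_l,r_l)$ fails on $J_l$ for every $l$. By \eqref{eq:recursion}, so does $\sfS_p(x_l,r_l)$. On the other hand, Lemma~\ref{lem:cascade} with margin $\delta$ provides a level $l$ and a coordinate hyperplane $\calH\ni x_l$ such that the requests $\calR_t^\delta\cap\calH$, $t\in J_l$, can be served from $x_l$ with length at most $Dr_l$. By induction, the procedure that $\sfS_p(x_l,r_l)$ runs in $\calH$ does not fail on $J_l$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C$ be the constant of $\sfS_1$, and let $\mu_t:=c_{(0,t]}(x_0)$. While $\mu_t=0$, we have $x_0\in\calR_t$ and stay at $x_0$. Let $r_0$ be the first positive value of $\mu_t$. From then on, let $j(t)$ be the least integer $j\ge0$ with $2^jr_0\ge\mu_t$. Simulate $\sfS_1(x_0,2^{j(t)}r_0)$ on $\calR_1,\dots,\calR_t$, and let $x_t$ be its last answer. This answer exists by Proposition~\ref{prop:complete}.

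Since $j(t)$ is nondecreasing, each procedure is followed during one stretch of time. As in \eqref{eq:comb}, the total movement is at most $\sum_{j=0}^{j(T)}2C\,2^jr_0\le8C\mu_T$. The last assertion holds because enlargement does not change affine subspaces.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stl}]
The set defined by $\psi_t$ is a union of at most $2^P$ intersections of predicate sets. Let $\calR_t$ be this request. Enlargement preserves inclusions, so $\psi_t^\eps$ holds on $\calR_t^\eps$.

At time $\tau_{t-1}$, compute $x_t$ by Theorem~\ref{thm:main}. Apply $u=g^T(gg^T)^{-1}v$ with the constant velocity $v$ that reaches $x_t$ at the left endpoint of $\calI_t$, and then apply $u=0$ until $\tau_t$. The trajectory satisfies $\phi_t^\eps$, and the effort of this step is at most $\sqrt n\,\|x_t-x_{t-1}\|/\sigma_1$. The trajectory of $u^\ast$ visits $\calR_1,\dots,\calR_T$ in order, so $c_{(0,T]}(x_0)\le\sigma_2E(u^\ast)$. Now apply \eqref{eq:main}.
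\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Start at $x_0=0$. Let $i_t\in\{0,\dots,j\}$ be nearest to $x_{t-1}$, and request $\calR_t:=[0,i_t-1]\cup[i_t+1,j]$. Enlargement moves endpoints by at most $1/4$. Hence $|x_{t-1}-i_t|\le1/2$ and $|x_t-i_t|\ge3/4$. Each move thus has length at least $1/4$, and
\begin{align*}
|i_{t+1}-i_t|\le|x_t-x_{t-1}|+1\le5|x_t-x_{t-1}|.
\end{align*}
Keep $j$ comparison paths on the points of $\{0,\dots,j\}\smallsetminus\{i_t\}$. Placing them costs at most $j^2$. When the excluded point changes, the path at $i_{t+1}$ moves to $i_t$. If $X_T$ is the movement of the rule, then averaging gives $j\,c_{(0,T]}(0)\le j^2+5X_T$. Since $X_T\ge T/4$, the claim follows as $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:penalty}]
We encode penalties in an extra coordinate, as is done for convex functions in \cite{BLLS}. Run the rule of Theorem~\ref{thm:main} in $\bbR^n\times\bbR$ from $(x_0,0)$, with factor $C:=C(n+1,N+1,1)$. Let $V_t$ be the optimal cost for $f_1,\dots,f_t$. While $V_t=0$, stay at $x_0$ at no cost and issue no requests.

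Otherwise, initialize $x^\ast$ as the $\bbR^n$-component of the current position of the rule. Choose an integer $S\ge1$ with $2^{-S}f_t(x^\ast)\le2^{-t}V_t$, and perform $2S$ rounds. In each round, put $s:=f_t(x^\ast)/(2\cdot3^\beta)$ and issue the $(N+1)$-request
\begin{align*}
\big(\{f_t\le s\}\times\bbR\big)\cup\big(\bbR^n\times\{s/S\}\big).
\end{align*}
Replace $x^\ast$ by the $\bbR^n$-component of the answer if this lowers $f_t(x^\ast)$, and then issue $\bbR^n\times\{0\}$. After the last round, let $x_t:=x^\ast$.

By \eqref{eq:normpred}, each round either at least halves $f_t(x^\ast)$ or makes the rule move by at least $s/S$. One of these alternatives occurs in at least $S$ rounds. If $X_t$ is the movement of the rule during these $2S$ rounds, it follows that
\begin{align*}
f_t(x_t)\le2^{-t}V_t+2\cdot3^\beta X_t.
\end{align*}
The points $x_t$ are projections of positions that the rule visits in order, so $\sum_t\|x_t-x_{t-1}\|\le\sum_tX_t$.

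Let $(z_t)$ be an optimal sequence for $f_1,\dots,f_T$. A path that rests at $(z_t,0)$ needs a detour in a round only if $f_t(z_t)>s$, and its length is then $2s/S\le2f_t(z_t)/S$. All issued requests can thus be served with length at most $4V_T$. Hence $\sum_tX_t\le4CV_T$, and the total cost is at most $\big(1+4C(1+2\cdot3^\beta)\big)V_T$.
\end{proof}

\end{document}
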